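# The Cost of an Unknown Scoring Rule for Linear Properties

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear property has a proper scoring rule for every convex function on its range. We study an online forecaster who must have small expected regret under all bounded proper scoring rules at once. The optimal rate is known when the report is a full distribution. We determine it, for sufficiently large horizons $T$, for the incomplete reports used in a broad class of combinatorial prediction markets.

If the outcomes form a downward closed family of subsets of $d$ items, and the property is the vector of marginals with range $K$, the rate is
$$\Big(\min_{p\in K}\sum_a \frac1{p_a}\Big)^{1/4}\sqrt T.$$
This holds up to a factor $O(\sqrt{\log 2d})$, and up to absolute constants when the family has a transitive symmetry group. The rate is $n^{3/4}\sqrt T$ for position betting on $n$ teams and for the second moments of a unit vector in $\mathbb R^n$. For pair betting on $n$ teams it is $n^{3/4}\sqrt T$ up to a factor $O(\log n)$. All of these results follow from one general upper bound and one general lower bound.

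## 1. Introduction

A forecast is usually published before anyone knows how it will be judged. Different users have different decisions to make, and each decision problem defines a *proper scoring rule*: the score of a report is the payoff of a user who takes it at face value. If outcomes are drawn from a known distribution, this diversity is harmless, because the truthful report is optimal for everyone. If the forecaster must learn from an arbitrary sequence of outcomes, one algorithm has to serve all of these users.

When the outcome space is large, the forecaster reports only a *linear property* $\Gamma(P)=\mathbb E_P\,\rho$, such as the probability that each team finishes ahead of each other team. Abernethy and Frongillo (2012) showed that the proper scoring rules for such a property are, in essence, the *Bregman scores*. Every convex function supplies one. Their characterization raises a quantitative question: how much regret must a forecaster accept for not knowing which convex function is in use?

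We answer this question, for large horizons and up to constant or logarithmic factors, for all markets on downward closed families and for the two standard markets on rankings. The answer is not determined by the number of securities alone, nor by the hardest single scoring rule. For $d$ binary events, every known bounded Bregman score admits regret $O(\sqrt{T\log 2d})$, while an unknown one costs $\Theta(d^{1/4}\sqrt T)$.

The main work is the lower bound. We construct a random Bregman score whose pieces mislead the forecaster one after another, whatever algorithm is used and however it randomizes.

## 2. Previous Work and a Discussion of Results

The connection between proper scoring rules and convex functions goes back to Savage (1971). Abernethy and Frongillo (2012) established it for linear properties under a weak differentiability condition, which Frongillo and Kash (2015) removed.

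### 2.1. Markets for Large Outcome Spaces

In an incomplete market, the coordinates of $\rho$ are the payoffs of a small set of securities, and prices range over the convex hull $K$ of the payoff vectors (Abernethy et al., 2011). Rankings supply two standard examples (Chen et al., 2007). *Pair betting* has a security for each event "$a$ finishes ahead of $b$". *Position betting*, which generates the subset betting language, has one for each event "$a$ finishes in position $b$".

### 2.2. Forecasting for an Unknown Score

Kleinberg et al. (2023) introduced simultaneous regret under all bounded proper scores, under the name *U-calibration*. For full distributions on $d+1$ outcomes they obtained expected regret $O(d\sqrt T)$. Luo et al. (2024) proved that the optimal rate is $\Theta(\sqrt{dT})$, and Frongillo et al. (2026) showed how to combine such guarantees with faster rates for smooth losses. These results concern the simplex, where one fixed score already forces the optimal rate.

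For general convex ranges there is work on calibration and swap regret (Roth and Shi, 2024; Fishelson et al., 2025; Rivkin et al., 2026; Fishelson and Mohri, 2026). These are stronger requirements, and the available bounds grow faster than $\sqrt T$ in high dimension.

### 2.3. Our Results

Write $\mathrm{Reg}_T(\Gamma)$ for the minimax expected regret against all proper scores with values in $[0,1]$. Theorem 4 bounds it above for every linear property with compact range. Theorem 7 bounds it below whenever the range contains a suitable random system of orthogonal matrices.

Theorem 9 shows that the two bounds nearly meet for *every* downward closed family. Theorem 11 treats rankings and second moments. In particular, for sufficiently large $T$ we obtain the following rates, with absolute constants.

| Property | $\mathrm{Reg}_T/\sqrt T$ |
|---|---|
| $d$ binary events | $\Theta(d^{1/4})$ |
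| $d$ events, at most $n\le d$ of which occur | $\Theta(d^{1/2}n^{-1/4})$ |
| $n$ questions with $k+1$ answers each | $\Theta(k^{1/2}n^{1/4})$ |
| Position betting on $n$ teams | $\Theta(n^{3/4})$ |
| Pair betting on $n$ teams | $\Omega(n^{3/4}/\log n)$ and $O(n^{3/4})$ |
| Second moments of a unit vector in $\mathbb R^n$ | $\Theta(n^{3/4})$ |

The upper bound is a form of Follow the Perturbed Leader (Hannan, 1957; Kalai and Vempala, 2005). A factor $d^{1/4}$ is familiar from analyses of Gaussian perturbations (Abernethy et al., 2014), and our stability constant is a relative of the separation modulus of a normed space (Naor, 2024).

The lower bound uses a maximum of hidden pieces with increasing handicaps. This device comes from oracle lower bounds in optimization (Nemirovski and Yudin, 1983); see Hazan and Koren (2016) for oracle lower bounds in online learning. Linear pieces do not suffice for our argument, since sparse or low-rank noise can swamp their handicaps. Our pieces filter out such noise, and they remain convex by a form of self-concordance (Nesterov and Nemirovski, 1994).

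Our lower bounds require $T$ to exceed a threshold depending on the property. The worst score is chosen outside the expectation, which Luo et al. (2024) call *pseudo* U-calibration. We do not determine the rate for an arbitrary convex range.

## 3. Definitions

Let $\Omega$ be an outcome space and let $\rho$ map $\Omega$ into a finite-dimensional Euclidean space. We assume that $K=\operatorname{conv}\rho(\Omega)$ is compact and has dimension $d\ge1$. For a finitely supported distribution $P$, let $\Gamma(P)=\mathbb E_P\,\rho$. Every point of $K$ has this form.

**Definition 1** A *bounded scoring rule* assigns a value $s[r](\omega)\in[0,1]$ to each $r\in K$ and $\omega\in\Omega$, measurably in $r$. Write $s[r](P)=\mathbb E_P\,s[r]$. The rule is *proper* if $s[\Gamma(P)](P)\ge s[r](P)$ for all $P$ and $r$.

Let $f$ be convex, and for each $r\in K$ let $a_r\le f$ be an affine function with $a_r(r)=f(r)$. Then $s[r](\omega)=a_r(\rho(\omega))$ is a *Bregman score*. It is proper because $a_r(x)\le f(x)=a_x(x)$.

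**Definition 2** A *forecaster* chooses a random report $r_t\in K$ after seeing $\omega_1,\dots,\omega_{t-1}$. The *simultaneous regret* of $\Gamma$ is
$$\mathrm{Reg}_T(\Gamma)=\inf_{\text{forecasters}}\ \sup_{s,\ \omega_1,\dots,\omega_T}\left\{\sup_{r\in K}\sum_{t=1}^T s[r](\omega_t)-\mathbb E\sum_{t=1}^T s[r_t](\omega_t)\right\},$$
where $s$ ranges over the bounded proper scoring rules.

We write $\mathrm{TV}$ for the total variation distance between the laws of two random variables.

**Definition 3** The *stability constant* $\kappa(K)$ is the infimum of all $\kappa$ for which some random point $Z\in K$ satisfies
$$\mathrm{TV}(Z,Z+tv)\le\kappa t\qquad\text{for all }v\in K-K\text{ and }t>0 .$$

For matrices, $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_F$ denote the operator, trace and Frobenius norms. The space $\mathrm{Sym}_N$ of real symmetric $N\times N$ matrices has inner product $\langle X,Y\rangle=\operatorname{tr}XY$. The letters $c$ and $C$ denote positive absolute constants.

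## 4. Linear Properties

We begin with the forecaster. It reports the average of the observed payoff vectors together with a number of fictitious ones.

**Theorem 4** *We have $1\le\kappa(K)\le d$, and $\mathrm{Reg}_T(\Gamma)\le6\sqrt{\kappa(K)\,T}$ for every $T$.*

**Proof** If $v$ is a longest vector in $K-K$, then $K$ and $K+tv$ are disjoint for $t>1$. Hence $\kappa(K)\ge1$. If $v=x-x'$ with $x,x'\in K$ and $t\le1$, then $K\cap(K+tv)$ contains $(1-t)K+tx$. A uniform $Z$ therefore has $\mathrm{TV}(Z,Z+tv)\le1-(1-t)^d\le dt$.

Now take any $Z$ and $\kappa$ as in Definition 3. Fix $x_0\in K$ and an integer $R\ge1$, and let $U$ be uniform on $\{1,\dots,R\}$ and independent of $Z$. With $x_t=\rho(\omega_t)$, report
$$r_t=\frac{RZ+Ux_0+x_1+\dots+x_{t-1}}{R+U+t-1}.$$

Fix a proper score $s$ and values of $Z$ and $U$. Choose $P_0$ with $\Gamma(P_0)=r_1$. Put $g_0(r)=(R+U)s[r](P_0)$ and $g_t(r)=s[r](\omega_t)$. By properness, $r_{t+1}$ maximizes $g_0+\dots+g_t$. Induction on $T$ gives $\sum_{t=0}^Tg_t(r_{t+1})\ge\sum_{t=0}^Tg_t(r)$ for every $r$. Since $0\le g_0\le2R$, the reports $r_{t+1}$ would have regret at most $2R$.

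The report $r_{t+1}$ is the same function of $(Z+(x_t-x_0)/R,\ U+1)$ as $r_t$ is of $(Z,U)$. Thus $\mathrm{TV}(r_t,r_{t+1})\le(\kappa+1)/R\le2\kappa/R$. The expected regret is at most $2R+2\kappa T/R$, and we take $R=\lceil\sqrt{\kappa T}\rceil$. ■

For the lower bound, the adversary needs $k$ directions that it can use at the same time. It must also be able to redraw them so that no bounded matrix chosen in advance correlates well with them. The parameter $m$ below measures this, and $\gamma$ measures the length of the directions.

**Definition 5** Let $k\ge1$ be an integer, $m\ge1$ and $\gamma>0$. A *$(k,m,\gamma)$-design* in $K$ consists of:

- an integer $N=kq$ and an affine map $L$ into $\mathrm{Sym}_N$, with $\|L(x)\|_1\le1$ on $K$;
- a point $x_0\in K$ with $L(x_0)=0$;
- a finitely supported random tuple $(Y_1,\dots,Y_k)$ in $\mathrm{Sym}_N$, with $Y_iY_j=0$ for $i\ne j$, $\sum_jY_j^2=I$ and $\operatorname{tr}Y_j^2=q$.

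These must satisfy three conditions.

(a) $\mathbb E\langle Y_j,B\rangle^2\le q^2/m^2$ for each $j$ and each fixed $B\in\mathrm{Sym}_N$ with $\|B\|\le1$.

(b) For each value of the tuple there are $2k$ points $x_j^\pm\in K$, with average $x_0$, such that $L(x_j^+)-L(x_j^-)=2\gamma Y_j/q$.

(c) The slice $\{x\in K:L(x)=0\}$ has dimension at least $m-1$.

The $Y_j$ have eigenvalues in $\{0,\pm1\}$ and orthogonal ranges. Consequently every signed sum of distinct $Y_j$ has operator norm at most $1$, and $\gamma\le1$.

Our scores are built from the barrier $\Phi(B)=-\frac12\log\det(I-B^2)$ on $\{B\in\mathrm{Sym}_N:\|B\|<1\}$ and its convex conjugate $\Psi$. The gradient $\nabla\Phi(B)=B(I-B^2)^{-1}$ is a diffeomorphism onto $\mathrm{Sym}_N$. Hence $\Psi$ is smooth and nonnegative, and $\nabla\Psi$ compresses every eigenvalue into $(-1,1)$.

The next lemma says that a linear function of this compressed matrix can be added to $\Psi$ without destroying convexity.

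**Lemma 6** *For $Y\in\mathrm{Sym}_N$ with $\|Y\|\le1$, the function $\Psi_Y=\Psi+\frac14\langle Y,\nabla\Psi\rangle$ is convex. Moreover, fix $X\in\mathrm{Sym}_N$, and let $B=\nabla\Psi(X)$ and $\mathcal H=\nabla^2\Psi(X)$, viewed as a self-adjoint operator on $\mathrm{Sym}_N$. Then:*

1. *$\|\mathcal HY\|\le1$.*
2. *$|\langle\mathcal HY,W\rangle-\langle Y,W\rangle|\le3\operatorname{tr}B^2$ whenever $\|W\|\le1$.*
3. *The tangent to $\Psi_Y$ at $X$ is $X'\mapsto\langle B+\frac14\mathcal HY,X'\rangle+e$, where $e\le-\frac14\operatorname{tr}B^2$.*

**Proof** Work in an eigenbasis of $B$, with eigenvalues $b_i$. Inverting $\nabla^2\Phi(B)$ gives
$$(\mathcal HY)_{ij}=g_{ij}Y_{ij},\qquad g_{ij}=\frac{(1-b_i^2)(1-b_j^2)}{1+b_ib_j}.$$
For $|t|<1$, the vector $u(t)=\sqrt{1-t^2}\,(1,t,t^2,\dots)$ has unit length in $\ell_2$, and
$$S_{ij}:=\frac{\sqrt{(1-b_i^2)(1-b_j^2)}}{1+b_ib_j}=\langle u(b_i),u(-b_j)\rangle .$$
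So the entrywise product $S\circ Y$ equals $V_1^*(Y\otimes I)V_2$ for two isometries $V_1,V_2$, and $\|S\circ Y\|\le1$. Part 1 follows from
$$\mathcal HY=(I-B^2)^{1/2}(S\circ Y)(I-B^2)^{1/2}.\tag{1}$$

To prove convexity, write $\Phi=\Phi_++\Phi_-$ with $\Phi_\pm(B)=-\frac12\log\det(I\pm B)$. For a symmetric matrix $E$, let $E_\pm=(I\pm B)^{-1/2}E(I\pm B)^{-1/2}$. Then
$$D^2\Phi_\pm[E,E]=\tfrac12\operatorname{tr}E_\pm^2,\qquad D^3\Phi_\pm[F,E,E]=\mp\operatorname{tr}(F_\pm E_\pm^2).$$
By (1), $(\mathcal HY)_\pm=(I\mp B)^{1/2}(S\circ Y)(I\mp B)^{1/2}$, which has norm at most $2$. Differentiating $\nabla^2\Psi=(\nabla^2\Phi)^{-1}$ now gives
$$|D^3\Psi[Y,E,E]|=|D^3\Phi[\mathcal HY,\mathcal HE,\mathcal HE]|\le4D^2\Phi[\mathcal HE,\mathcal HE]=4D^2\Psi[E,E].$$
Thus $\Psi_Y$ has a positive semidefinite Hessian at every $X$.

For part 2, considering the two signs of $b_ib_j$ shows that $0\le1-g_{ij}\le\frac32(b_i^2+b_j^2)$. So $\mathrm{Id}-\mathcal H$ is positive semidefinite, and
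$$\langle Y,(\mathrm{Id}-\mathcal H)Y\rangle\le3\operatorname{tr}(B^2Y^2)\le3\operatorname{tr}B^2 .$$
The same bound holds for $W$, and we apply Cauchy–Schwarz.

For part 3, the slope is immediate. Since $X=B(I-B^2)^{-1}$, the intercept is
$$e=-\Phi(B)+\tfrac14\langle Y,B-\mathcal HX\rangle=-\Phi(B)+\tfrac14\big\langle Y,\,2B^3(I+B^2)^{-1}\big\rangle .$$
Finally, $\Phi(B)\ge\frac12\operatorname{tr}B^2$ and $|2b^3/(1+b^2)|\le b^2$. ■

We can now prove the main lower bound. Time is divided into phases, and the score has one convex piece for each phase. A hidden drift in the slice $L=0$ makes the pieces of past phases unprofitable. The pieces of future phases are difficult to select, because they are handicapped and their directions have not yet been seen. The current piece bets against small biases in the outcomes, which the forecaster cannot learn before the phase ends.

**Theorem 7** *If $K$ contains a $(k,m,\gamma)$-design, then for all sufficiently large $T$,*
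$$\mathrm{Reg}_T(\Gamma)\ge c\,\gamma\sqrt{kmT}.$$
*The bound holds even if the scoring rules are restricted to bounded Bregman scores.*

**Proof** We construct a random pair consisting of a score and a sequence, against which every forecaster has large expected regret. For each forecaster, some fixed pair then does at least as well.

*Step 1: parameters.* Let $\varepsilon=1/(256\cdot515)$ and $m'=\lceil\varepsilon m\rceil$. Divide the rounds into $m'$ consecutive phases, each of length at most $n=\lceil T/m'\rceil$. Put
$$\delta=\sqrt{\frac k{3n}},\qquad\theta=\frac{\gamma\delta}2,\qquad\lambda=\frac{515\,\theta}N,\qquad h=\frac{515\,\theta}{2m}.$$
By condition (c), there is an injective affine map $w$ from $[-1,1]^{m'-1}$ into $K\cap\{L=0\}$. Choose affine functions $\zeta_1,\dots,\zeta_{m'-1}$ such that
$$\zeta_u\Big(\frac{x_0+w(t)}2\Big)=t_u .$$
Set $\zeta_{m'}=0$ and $\Lambda=\max_K\sum_u|\zeta_u|$. The number $\Lambda$ does not depend on $T$. Take $T\ge m'$ large enough that $\delta\le1/2$ and $\delta\Lambda\le1/512$.

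*Step 2: the sequence.* For each phase $l$, draw a tuple $(Y_{lj})_{j\le k}$ from the design, with associated points $x_{lj}^\pm$. Draw also uniform signs $(\sigma_{lj})_{j\le k}$ and $\tau_l$. All these hidden variables are independent.

In each round of phase $i$, independently choose a point of $K$ as follows.

- With probability $1/2$, choose $w(\tau_1,\dots,\tau_{i-1},0,\dots,0)$.
- Otherwise choose $j$ uniformly, and then choose $x_{ij}^\pm$ with probability $(1\pm\delta\sigma_{ij})/2$.

Draw the outcome from a fixed finitely supported distribution whose property is the chosen point.

Let $\bar x_i$ be the mean of $\rho$ in phase $i$, given the hidden variables. Write $W_i=\sum_j\sigma_{ij}Y_{ij}$ and $\xi_u=-\tau_u\zeta_u$. Condition (b) gives
$$L(\bar x_i)=\frac\theta N W_i,\qquad\sum_u\big|\xi_u(\bar x_i)+\mathbf 1\{u<i\}\big|\le\delta\Lambda .\tag{2}$$

*Step 3: the score.* Let $B(x)=\nabla\Psi(L(x)/\lambda)$. Define $f=\max_{l\le m'}F_l$, where
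$$F_l(x)=\lambda\Psi\Big(\frac{L(x)}\lambda\Big)+\frac\lambda4\sum_j\big(-\sigma_{lj}\langle Y_{lj},B(x)\rangle\big)_++\theta\Big(\xi_l(x)+\sum_{u>l}\xi_u(x)_+\Big)-(l-1)h .$$
The first two terms together equal the maximum of $\lambda\Psi_Y(L(x)/\lambda)$ over the matrices $Y=-\sum_{j\in J}\sigma_{lj}Y_{lj}$ with $J\subseteq\{1,\dots,k\}$. Hence $f$ is convex by Lemma 6. Since $\Psi\ge0$ and $\xi_{m'}=0$,
$$f\ge F_{m'}\ge-(m'-1)h\ge-\theta/512 .\tag{3}$$

Given a report $r$, let $B=B(r)$ and $\mathcal H=\nabla^2\Psi(L(r)/\lambda)$. Let $\ell$ be the smallest index maximizing $F_l(r)$, and put
$$J_l=\{j:\sigma_{lj}\langle Y_{lj},B\rangle\le0\},\qquad Y=-\sum_{j\in J_\ell}\sigma_{\ell j}Y_{\ell j}.$$
With $e$ as in Lemma 6, the following affine function supports $f$ at $r$:
$$a_r(x)=\big\langle B+\tfrac14\mathcal HY,L(x)\big\rangle+\lambda e+\theta\Big(\xi_\ell(x)+\sum_{u>\ell:\ \xi_u(r)>0}\xi_u(x)\Big)-(\ell-1)h .\tag{4}$$
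On $K$ we have $a_r\le5/4+\theta\Lambda\le2$. We also have $a_r\ge f(r)-5/2-2\theta\Lambda\ge-3$. Thus $s[r](\omega)=(a_r(\rho(\omega))+3)/5$ is a bounded Bregman score. We compute regret for $a_r$ and divide by $5$ at the end.

*Step 4: the value of a report.* Fix a round of phase $i$, and let $r$ be the forecaster's report. Given $r$ and the hidden variables, its expected value is $a_r(\bar x_i)$.

Put $\beta=\operatorname{tr}B^2/N$. Then $\langle B,W_i\rangle/N\le\sqrt\beta$ and $\lambda e\le-515\theta\beta/4$. There are three cases for the other terms of (4).

- If $\ell<i$, then $\langle\mathcal HY,W_i\rangle/N\le1$. By (2), the sum of the $\xi$ terms is at most $-1+\delta\Lambda$.
- If $\ell=i$, then Lemma 6 gives $\langle\mathcal HY,W_i\rangle/N\le-|J_i|/k+3\beta$. The $\xi$ terms sum to at most $\delta\Lambda$.
- If $\ell>i$, the $\xi$ terms again sum to at most $\delta\Lambda$, and
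$$\frac{\langle\mathcal HY,W_i\rangle}N\le Q:=\frac1N\sum_{l>i}\sum_j|\langle Y_{lj},\mathcal HW_i\rangle| .$$

Since $\sqrt\beta+\frac34\beta-\frac{515}4\beta\le\frac1{512}$, in all three cases
$$\frac{a_r(\bar x_i)}\theta\le-\frac{|J_i|}{4k}\,\mathbf 1\{\ell\le i\}+\frac2{512}+\frac Q4 .\tag{5}$$

*Step 5: future pieces are difficult to select.* Let $\mathcal F$ be generated by $r$, by the $Y_{lj}$ and $\sigma_{lj}$ with $l\le i$, and by $\tau_1,\dots,\tau_{i-1}$. The quantities $B$, $\mathcal H$, $W_i$ and $J_i$ are $\mathcal F$-measurable. The sign $\tau_i$ and the future tuples are independent of $\mathcal F$ and of each other.

Since $\|\mathcal HW_i\|\le1$, condition (a) gives $\mathbb EQ\le(m'-1)/m\le\varepsilon$.

For $l>i$, let $D_l=\frac\lambda4\sum_j|\langle Y_{lj},B\rangle|$. By (a) and Minkowski's inequality,
$$\mathbb E[D_l^2\mid\mathcal F]\le\Big(\frac{\lambda N}{4m}\Big)^2=\frac{h^2}4 .$$
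By Markov's inequality, the event that $D_l\le(l-i)h$ for all $l>i$ has conditional probability at least $1-\sum_{u\ge1}1/(4u^2)\ge1/2$. The event $\xi_i(r)\ge0$ is conditionally independent of it, and also has conditional probability at least $1/2$.

On the second event, every $l>i$ satisfies
$$\xi_l(r)+\sum_{u>l}\xi_u(r)_+\le\sum_{u>i}\xi_u(r)_+\le\xi_i(r)+\sum_{u>i}\xi_u(r)_+ .$$
So when both events occur, $F_l(r)-F_i(r)\le D_l-(l-i)h\le0$ for all $l>i$. Hence
$$\Pr(\ell\le i\mid\mathcal F)\ge1/4 .\tag{6}$$

*Step 6: the current signs are difficult to learn.* Condition on all hidden variables except $\sigma_{ij}$. The two values of this sign induce laws for the history whose relative entropy is at most
$$\frac n{2k}\,\delta\log\frac{1+\delta}{1-\delta}\le\frac{3n\delta^2}{2k}=\frac12 .$$
By Pinsker's inequality, the two laws of $r$ are within total variation $1/2$. Therefore
$$\Pr(j\in J_i)=\tfrac12\Pr\nolimits_+\big(\langle Y_{ij},B\rangle\le0\big)+\tfrac12\Pr\nolimits_-\big(\langle Y_{ij},B\rangle\ge0\big)\ge\tfrac14 .$$
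Together with (6), this shows that the first term on the right of (5) has expectation at most $-1/64$. Each round thus has expected value at most $\theta(-1/64+3/512)$.

*Step 7: the regret.* Let $\hat x$ be the empirical mean of the whole sequence. The fixed report $\hat x$ earns $Tf(\hat x)$, which is at least $-T\theta/512$ by (3). The expected regret under $s$ is therefore at least $T\theta/(5\cdot128)$.

Finally, $n\le2T/m'$ and $m'\ge\varepsilon m$, so $T\theta\ge\frac\gamma2\sqrt{\varepsilon kmT/6}$. ■

A first consequence is that no centrally symmetric property avoids a polynomial dependence on its dimension.

**Corollary 8** *If $K$ is centrally symmetric, then $\mathrm{Reg}_T(\Gamma)\ge c\,d^{1/4}\sqrt T$ for all sufficiently large $T$.*

**Proof** By John's theorem (1948), we may choose affine coordinates in which $K=-K$ lies in the unit ball of $\mathbb R^d$ and some finitely supported random unit vector $u\in K$ has $\mathbb E\,uu^\top=I/d$.

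Let $\Pi$ project onto the first $\lceil d/2\rceil$ coordinates. Since $\mathbb E|\Pi u|^2\ge1/2$, the event $|\Pi u|\ge1/2$ has probability at least $1/3$. Condition on it and set $y=\Pi u/|\Pi u|$. Then $\mathbb E(y\cdot b)^2\le12|b|^2/d$ for every $b$.

Choose $\lceil d/2\rceil$ anticommuting symmetric involutions $E_a$, of some size $N$, for example tensor products of real Pauli matrices. The matrix $E(z)=\sum_az_aE_a$ satisfies $E(z)^2=|z|^2I$. Take
$$k=1,\qquad q=N,\qquad L(x)=E(\Pi x)/N,\qquad Y_1=E(y),\qquad x_1^\pm=\pm\frac u{2|\Pi u|}.$$
Condition (b) holds with $x_0=0$ and $\gamma=1/2$. If $\|B\|\le1$, then $z\mapsto\langle E(z),B\rangle/N$ is a linear functional of norm at most $1$. So (a) holds with $m=\max\{1,\sqrt{d/12}\}$. The slice has dimension $\lfloor d/2\rfloor\ge m-1$, and Theorem 7 applies. ■

## 5. Combinatorial Markets, Rankings, and Second Moments

Let $\Omega$ be a family of subsets of $\{1,\dots,d\}$ that contains every singleton and is closed under taking subsets. Let $\rho(S)=\mathbf 1_S$, so that there is one security for each item. Examples include matchings, forests, independent sets and feasible knapsack packings.

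For a nonempty set $U$ of items, let $\operatorname{rk}(U)=\max_{S\in\Omega}|S\cap U|$. Define
$$M(\Omega)=\max_{U\ne\emptyset}\frac{|U|}{\sqrt{\operatorname{rk}(U)}},\qquad H(\Omega)=\Big(\min_{p\in K}\sum_{a=1}^d\frac1{p_a}\Big)^{1/2}.$$

**Theorem 9** *For every such family and all sufficiently large $T$,*
$$c\sqrt{M(\Omega)\,T}\le\mathrm{Reg}_T(\Gamma)\le C\sqrt{H(\Omega)\,T},\qquad M(\Omega)\le H(\Omega)\le(1+\log d)\,M(\Omega).$$
*If the symmetries of $\Omega$ act transitively on the items and its largest member has size $n$, then $M(\Omega)=H(\Omega)=d/\sqrt n$.*

**Proof** Write $M=M(\Omega)$ and $H=H(\Omega)$, and let $p$ attain the minimum defining $H$. First-order optimality gives
$$\sum_a\frac{x_a}{p_a^2}\le H^2\qquad\text{for all }x\in K.\tag{7}$$

*The upper bound.* Let $\eta$ have independent coordinates with density $2\sin^2(\pi t)$ on $[0,1]$. Each coordinate has Fisher information $4\pi^2$. By Cauchy–Schwarz, the derivative of the joint density in direction $v$ has $L^1$ norm at most $2\pi|v|$. Therefore
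$$\mathrm{TV}(\eta,\eta+v)\le\pi|v| .\tag{8}$$
The point $Z=(p_a\eta_a)_a$ lies in $K$, because $\Omega$ is downward closed. For $v=x-x'$ with $x,x'\in K$, we have $v_a^2\le x_a+x'_a$. So $\sum_av_a^2/p_a^2\le2H^2$ by (7). Hence $\kappa(K)\le\sqrt2\,\pi H$, and Theorem 4 applies.

*Comparing $M$ and $H$.* For every nonempty $U$,
$$H^2\ge\frac{|U|^2}{\sum_{a\in U}p_a}\ge\frac{|U|^2}{\operatorname{rk}(U)} ,$$
so $H\ge M$. For the other direction, order the items so that $p_1\le\dots\le p_d$, and let $U_j=\{1,\dots,j\}$. Applying (7) to a largest member of $\Omega$ inside $U_j$ gives
$$\frac1{p_j}\le\frac H{\sqrt{\operatorname{rk}(U_j)}}\le\frac{HM}j .$$
Summing over $j$ yields $H\le(1+\log d)M$.

In the transitive case, averaging a largest member over the symmetries shows that $(n/d,\dots,n/d)\in K$. Thus $H\le d/\sqrt n\le M$.

*The lower bound.* Let $U$ attain $M$, and now put $n=\operatorname{rk}(U)$. By maximality, every subset containing at least half of $U$ has rank at least $n/4$. We can therefore choose, one at a time, disjoint members $S_1,\dots,S_k$ of $\Omega$ inside $U$, each of size $q'=\lceil n/4\rceil$, that cover at least half of $U$.

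Let $q=\lceil q'/2\rceil$, choose $A_j\subseteq S_j$ of size $q$, and let $A=\bigcup_jA_j$. Then $N=kq\ge|U|/4$. Define
$$x_0=\frac{\mathbf 1_A}{2k},\qquad L(x)=\frac1{2n}\operatorname{diag}\Big(x_a-\frac1{2k}\Big)_{a\in A}.$$
On $K$ we have $\|L(x)\|_1\le(n+q/2)/(2n)\le1$.

Let $Y_j$ be diagonal, with independent uniform signs on $A_j$ and zeros elsewhere. Condition (a) holds with $m=\sqrt q$. Let $x_j^+$ and $x_j^-$ indicate the positive and negative entries of $Y_j$. These points average to $x_0$, and (b) holds with $\gamma=q/(4n)\ge1/32$.

The slice contains $x_0$, and also $x_0+e_a/2$ for every $a\notin A$. Its dimension is thus at least $q'-q\ge q-1\ge m-1$. Finally, $km=N/\sqrt q\ge M/4$, and Theorem 7 completes the proof. ■

The first three rows of the table follow from the transitive case. For the third, treat one answer to each question as the default and the other $k$ answers as items. Then there are $kn$ items, and the largest outcome has size $n$.

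For pair betting and second moments we use non-diagonal designs, and we need noise with bounded operator norm.

**Lemma 10** *Every subspace $V$ of the real $n\times n$ matrices supports a random matrix $Z$ with $\|Z\|\le1$ and $\mathrm{TV}(Z,Z+v)\le10\sqrt n\,\|v\|_F$ for all $v\in V$.*

**Proof** An $n\times n$ matrix of independent standard Gaussians has expected operator norm at most $2\sqrt n$ (Davidson and Szarek, 2001). By Jensen's inequality, so does its orthogonal projection $G$ onto $V$.

Let $\varphi$ be the density of $G/(8\sqrt n)$, and let $\chi(z)=\min\{1,(2-2\|z\|)_+\}$. Markov's inequality gives $\int\chi\varphi\ge1/2$. Give $Z$ the density proportional to $\chi\varphi$. Its derivative in direction $v$ has $L^1$ norm at most $2(2\|v\|+8\sqrt n\,\|v\|_F)$, and the total variation distance is at most half of this. ■

**Theorem 11** *Let $n\ge2$, and let $T$ be sufficiently large in terms of $n$.*

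1. *For position betting on $n$ teams, $\mathrm{Reg}_T(\Gamma)=\Theta(n^{3/4}\sqrt T)$.*
2. *For $\Gamma(P)=\mathbb E_P\,\omega\omega^\top$, with $\omega$ a unit vector in $\mathbb R^n$, $\mathrm{Reg}_T(\Gamma)=\Theta(n^{3/4}\sqrt T)$.*
3. *For pair betting on $n$ teams, $c\,n^{3/4}\sqrt T/\log n\le\mathrm{Reg}_T(\Gamma)\le C\,n^{3/4}\sqrt T$.*

**Proof** *Position betting.* Here $K$ is the set of doubly stochastic matrices. Let $\Pi$ be the orthogonal projection onto matrices with zero row and column sums, and let $\eta$ be an $n\times n$ array as in (8). Every entry of $\Pi\eta$ is at least $-2$, so
$$Z=\frac1n\Big(\mathbf 1\mathbf 1^\top+\frac12\Pi\eta\Big)\in K .$$
For $v\in K-K$, shifting $\eta$ by $2ntv$ shifts $Z$ by $tv$. Since $\|v\|_F\le\sqrt{2n}$, inequality (8) gives $\kappa(K)=O(n^{3/2})$.

For the lower bound, let $k=\lfloor n/2\rfloor$. The leading $k\times k$ block of a permutation matrix ranges over all partial matchings of $K_{k,k}$. A proper score for the mean of this block is also a proper score for $\Gamma$. Theorem 9, with $k^2$ items and rank $k$, gives the claim.

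*Second moments.* Here $K$ is the set of positive semidefinite matrices of trace $1$. Apply Lemma 10 to the traceless symmetric matrices. Then $(I+Z)/n\in K$, so $\kappa(K)\le20n^{3/2}$.

For the lower bound, let $k=\lfloor n/2\rfloor$ and $q=2$. Let $x'$ be the leading $2k\times2k$ block of $x$, let $D=\operatorname{diag}(I_k,-I_k)$, and set $L(x)=(x'-Dx'D)/2$. Its trace norm is at most $1$ on $K$.

Match the indices $j\le k$ uniformly at random to indices $j'\in\{k+1,\dots,2k\}$, and put
$$Y_j=e_je_{j'}^\top+e_{j'}e_j^\top,\qquad x_j^\pm=\tfrac12(e_j\pm e_{j'})(e_j\pm e_{j'})^\top .$$
If $\|B\|\le1$, each row of $B$ has length at most $1$, so $\mathbb E\langle Y_j,B\rangle^2\le4/k$. The points $x_j^\pm$ average to a fixed diagonal matrix, and $L(x_j^+)-L(x_j^-)=Y_j$. The slice contains all diagonal members of $K$, so it has dimension at least $n-1$. This is a $(k,\sqrt k,1)$-design, and Theorem 7 applies.

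*Pair betting.* After an affine change of coordinates, a ranking is the skew-symmetric matrix whose $(a,b)$ entry is $+1$ when $a$ finishes ahead of $b$. Reversing rankings shows that $K=-K$.

For disjoint sets of teams $U$ and $V$, consider a ranking that lists $U$, then $V$, then the rest. Average it with the ranking that lists the rest, then $U$, then $V$, with each group internally reversed. The result is $\mathbf 1_U\mathbf 1_V^\top-\mathbf 1_V\mathbf 1_U^\top$. Splitting vectors into positive and negative parts, we obtain
$$\tfrac14(uv^\top-vu^\top)\in K\quad\text{whenever }u,v\in\{0,\pm1\}^n\text{ have disjoint supports}.\tag{9}$$

For the upper bound we use Grothendieck's inequality in the following form: a matrix of inner products between two lists of vectors of length at most $1$ belongs to $2\operatorname{conv}\{yz^\top:y,z\in\{\pm1\}^n\}$ (Krivine, 1979). This applies to any skew-symmetric $X$ with $\|X\|\le1$, since $X_{ab}=e_a\cdot Xe_b$.

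The skew-symmetric part of $yz^\top$ is $uv^\top-vu^\top$, where $u=(y-z)/2$ and $v=(y+z)/2$ have disjoint supports. By (9), $X/8\in K$. Apply Lemma 10 to the skew-symmetric matrices and use the noise $Z/8$. Every element of $K-K$ has Frobenius norm at most $2n$, so $\kappa(K)=O(n^{3/2})$.

For the lower bound, let $k$ be the largest power of two not exceeding $n/2$, and fix disjoint sets $U,V$ of $k$ teams each. We first claim that the block $x_{UV}$ has trace norm at most $k\log_2(2k)$ for every $x\in K$.

It suffices to check this for a ranking. Repeatedly bisect its restriction to $U\cup V$. The pairs first separated at a given level form constant-sign rectangles with disjoint row sets and disjoint column sets. An $a\times b$ rectangle has trace norm $\sqrt{ab}\le(a+b)/2$. Each of the $\log_2(2k)$ levels therefore contributes at most $k$, which proves the claim.

Let $u_1,\dots,u_k$ be the rows of a Hadamard matrix of order $k$, regarded as vectors supported on $U$. Obtain $v_1,\dots,v_k$, supported on $V$, by multiplying the columns of the same matrix by independent uniform signs. With $q=2$, and with vectors restricted to their supports inside the block matrices, set
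$$L(x)=\frac1{2k\log_2(2k)}\begin{pmatrix}0&x_{UV}\\x_{UV}^\top&0\end{pmatrix},\qquad Y_j=\frac1k\begin{pmatrix}0&u_jv_j^\top\\v_ju_j^\top&0\end{pmatrix}.$$
By the claim, $\|L(x)\|_1\le1$ on $K$. If $\|B\|\le1$, then
$$\mathbb E\langle Y_j,B\rangle^2=\frac4{k^2}\,|B_{UV}^\top u_j|^2\le\frac4k ,$$
so (a) holds with $m=\sqrt k$.

The points $x_j^\pm=\pm\frac14(u_jv_j^\top-v_ju_j^\top)$ lie in $K$ by (9). They satisfy (b) with $x_0=0$ and $\gamma=1/(4\log_2(2k))$. We showed above that $0$ is interior to $K$, so the slice has dimension $\binom n2-k^2\ge k(k-1)\ge m-1$. Theorem 7 gives the stated bound. ■

In each of these markets, the perturbed average of Theorem 4 is optimal among all forecasters up to the stated factors. We leave open whether $\sqrt{\kappa(K)\,T}$ is the correct rate for every linear property.
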